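# Pre-averaging fractional processes contaminated by noise: central limit theorem and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cheng, Chong, Gentine, Jia, Monier and Shen proved a law of large numbers for pre-averaged functionals of a fractional process observed with noise. We prove the corresponding stable central limit theorem for every roughness parameter $H\in(0,1)$, with stochastic volatility and non-Gaussian noise. For quadratic functionals, the volatilities need only be continuous in probability. We then determine the minimax rate for estimating $H$ in their model. It is $n^{-1/(4H+2)}$ if $H\le\frac12$, but $n^{-(2-2H)/(2H+3)}$ if $H>\frac12$, because of the drift. The window size they conjectured to be optimal is the right one in the first case and too large in the second.

## 1 Introduction

Kolmogorov's $2/3$-law predicts how the mean squared increments of a turbulent velocity field grow with the lag. Instrument noise distorts the measured exponent. To decide whether a discrepancy has a physical cause, one needs both a noise-robust estimator and its sampling distribution.

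Chen et al. [3] formalized this problem through the model
$$Y_t=X_t+\rho_tZ_t,\qquad X_t=X_0+A_t+X^H_t=X_0+\int_0^ta_s\,ds+\int_0^th(t-s)\sigma_s\,dB_s,\tag{1.1}$$
where $Z$ is white noise and
$$h(t)=K_H^{-1}t_+^{H-1/2},\qquad K_H=\Gamma(H+\tfrac12)/c_H,\qquad c_H=\sqrt{\Gamma(2H+1)\sin(\pi H)}.$$
The $2/3$-law is the hypothesis $H=\frac13$. The process $Y$ is observed at the times $t_i=i/n$, $0\le i\le N=\lfloor nT\rfloor$. The main theorem of [3] is a law of large numbers for pre-averaged functionals of $Y$. It gives a consistent estimator of $H$, but no rate. In [3, Remark 2.4], windows of $n^{2H/(2H+1)}$ observations are conjectured to be rate-optimal.

Central limit theorems with stochastic volatility are known without noise [1, 7], and with noise if $H=\frac12$ [12, 13]. For a constant multiple of fractional Brownian motion plus noise, the minimax rate is $n^{-1/(4H+2)}$. This is due to Gloter and Hoffmann [10] for $H>\frac12$ and to Szymanski [15] for all $H$. Szymanski and Takabatake [16] obtained efficient estimators in parametric Gaussian models. The same rate appears for rough volatility observed through prices [6]. None of these results covers (1.1).

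We first refine the main theorem of [3] to a stable central limit theorem. We then show that, if $a$ is $\alpha$-Hölder continuous in $L^2$, the minimax rate for $H$ is
$$n^{-\frac1{4H+2}}\quad\text{if }H\le\tfrac12+\alpha,\qquad\qquad n^{-\frac{2+2\alpha-2H}{2H+2\alpha+3}}\quad\text{if }H>\tfrac12+\alpha.\tag{1.2}$$
The assumptions of [3] correspond to $\alpha=0$. To our knowledge, the second rate is new. Our estimator attains it with a window smaller than any allowed in [3].

Several of our tools have precedents. Filters with an additional vanishing moment are used in [11, 7], and successive truncations of a long-memory kernel in [4]. Choosing the window from a rounded pilot estimator follows [15, 6], and our bias correction is a Richardson extrapolation. That correlation between components of different roughness affects rates was observed in another model in [5]. Lower bounds that change an exponent on only part of the spectrum appear in [9].

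Section 2 states the results, and Section 3 derives a test of the $2/3$-law. The longer proofs are in Sections 4–6.

## 2 Main results

Let $(\mathcal F_t)_{t\ge0}$ be a filtration contained in a sub-$\sigma$-field $\mathcal F$ of the underlying probability space. Our standing assumption is that of [3].

**Assumption A.** $B$ is an $(\mathcal F_t)$-Brownian motion and $X_0$ is $\mathcal F_0$-measurable. The processes $a,\sigma,\rho$ are progressively measurable, locally bounded and continuous in probability. The variables $Z_t$ are independent of each other and of $\mathcal F$. They have mean $0$, variance $1$, and moments of every order bounded uniformly in $t$.

Let $g\in C^2([0,1])$ satisfy $g(0)=g(1)=0$ and $g\not\equiv0$. Extend $g$ by zero and let $\tilde g(\xi)=\int g(x)e^{-\mathrm i\xi x}dx$. For an integer window $2\le k\le N$, put
$$\delta=k/n,\qquad\tau=n^{2H}/k^{2H+1},\qquad g_j=g(j/k),\qquad\Delta g_j=g_j-g_{j-1}.$$
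Thus $\tau$ is the noise-to-signal ratio after pre-averaging. With $\Delta_i^nW=W_{t_i}-W_{t_{i-1}}$, define
$$\overline W_i=\sum_{j=1}^kg_j\Delta^n_{i+j}W=-\sum_{j=1}^k\Delta g_jW_{t_{i+j-1}},\qquad\widehat W_i=\sum_{j=1}^k(\Delta g_j)^2(\Delta_{i+j}^nW)^2,$$
$$V_T^{n,f}(k)=\frac1n\sum_{i=0}^{N-k}f\big(\delta^{-H}\overline Y_i,\ \delta^{-2H}\widehat Y_i\big).$$
This is the functional of [3] without its last $k-1$ summands, which use data after $T$ and contribute $O_{\mathbb P}(\delta)$.

Let $C^p_{\rm pol}$ denote the $C^p$ functions whose derivatives up to order $p$ grow at most polynomially. Set $\kappa_H=\frac{2H}{2H+1}$. Theorem 2.1 of [3] says that, for $f\in C^2_{\rm pol}$ and $k\sim n^\kappa/\theta$ with $\kappa\in[\kappa_H,1)$,
$$V_T^{n,f}(k)\xrightarrow{\ \mathbb P\ }V_T^f=\int_0^T\mu_f\big(\eta\sigma_t^2,\ \iota\theta^{2H+1}\|g'\|_{L^2}^2\rho_t^2\big)\,dt.\tag{2.1}$$
Here $\iota=\mathbf 1_{\{\kappa=\kappa_H\}}$, $\mu_f(v_1,v_2)=\mathbb E[f(\sqrt{v_1+v_2}\,\mathcal N,2v_2)]$ with $\mathcal N$ standard normal, and
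$$\eta=-\frac12\int_0^1\!\!\int_0^1g'(x)g'(y)|x-y|^{2H}dx\,dy=\frac{c_H^2}\pi\int_0^\infty|\tilde g(\xi)|^2\xi^{1-2H}d\xi.\tag{2.2}$$
(The minus sign is missing in [3].)

Write $\omega_W(\delta)=\sup\big\||W_t-W_s|\wedge1\big\|_2$, where the supremum is over $s,t\in[0,T]$ with $|t-s|\le\delta$. Call $g$ *antisymmetric* if $g(1-x)=-g(x)$.

**Assumption B.** If $H\ge\frac12$, then $g$ is antisymmetric and $\omega_a(\delta)=o(\delta^{H-1/2})$.

**Assumption C.** $\omega_\sigma(\delta)+\omega_\rho(\delta)=O(\delta^\gamma)$ for some $\gamma>\frac12$.

Assumption B does not restrict the model if $H\le\frac12$. For $H>\frac12$, its exponent cannot be lowered, by Proposition 2.5 below. Hölder conditions like Assumption C are also used without noise [1, 7].

To describe the limit, let $B^H$ be a two-sided fractional Brownian motion and $W$ a two-sided Brownian motion, independent of each other and of $Z$. For $u,v\in\mathbb R$, put
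$$U_x^\theta=-\theta^{H+1}\int_{\mathbb R}g'(\theta(y-x))\,\big(uB^H_y\,dy+\iota v\,dW_y\big),\qquad f^\theta_x=f\big(U^\theta_x,\ 2\iota\theta^{2H+1}\|g'\|_{L^2}^2v^2\big),$$
$$\Sigma_{\theta,\theta'}(u,v)=\int_{\mathbb R}\operatorname{Cov}\big(f_0^\theta,f_x^{\theta'}\big)\,dx.$$
The centerings involve
$$\mu^n_i(u,v)=\mathbb E\Big[f\big(\delta^{-H}\overline{(uB^H+vZ)}_i,\ \delta^{-2H}\widehat{(uB^H+vZ)}_i\big)\Big],$$
$$\phi_k(x)=-\sum_{j=1}^k\Delta g_j\,h\big(x+\tfrac{j-1}k\big),\qquad p_k(y)=\frac1k\sum_{i\in\mathbb Z}\phi_k\big(\tfrac{i-y}k\big)^2.$$
The function $p_k$ is $1$-periodic, and its mean $\|\phi_k\|_{L^2}^2$ tends to $\eta$.

**Theorem 2.1.** *Let $H\in(0,1)$ and $\kappa\in[\kappa_H,1)$, and suppose that Assumptions A and B hold. Let $k_n^{(m)}\sim n^\kappa/\theta_m$ with $\theta_m>0$ for $m=1,\dots,d$. Consider any of the following three cases.*

*(i) Assumption C holds, $f\in C^2_{\rm pol}$, and $\mathcal C_n(k)=\frac1n\sum_{i=0}^{N-k}\mu_i^n(\sigma_{t_i},\rho_{t_i})$.*

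*(ii) Assumption C holds and $f\in C^6_{\rm pol}$. Either $\kappa>\frac12$, or $\kappa>\frac13$ and $f$ is even in its first argument. The centering is*
$$\mathcal C_n(k)=\int_0^T\mu_f\big(\eta\sigma_t^2,\ \tau\|g'\|_{L^2}^2\rho_t^2\big)\,dt.$$

*(iii) $f(x,y)=x^2$, no further condition is imposed on $\sigma$ or $\rho$, and*
$$\mathcal C_n(k)=\int_0^Tp_k(nt)\sigma_t^2\,dt+\delta^{-2H}\sum_{j=1}^k(\Delta g_j)^2\cdot\frac1n\sum_{i=1}^N\rho_{t_i}^2.$$

*Then, $\mathcal F$-stably in law,*
$$n^{\frac{1-\kappa}2}\Big(V_T^{n,f}(k_n^{(m)})-\mathcal C_n(k_n^{(m)})\Big)_{m\le d}\longrightarrow(\mathcal Z_m)_{m\le d},\tag{2.3}$$
*where, given $\mathcal F$, the vector $\mathcal Z$ is centered Gaussian with covariances $\int_0^T\Sigma_{\theta_m,\theta_{m'}}(\sigma_t,\rho_t)\,dt$.*

If $k=n^{\kappa_H}/\theta+O(1)$, then $\tau=\theta^{2H+1}+O(1/k)$, so the centering in (ii) can be replaced by the limit $V_T^f$ of (2.1). For $f(x,y)=x^2$, Parseval's identity gives, with $G(\xi)=|\xi\tilde g(\xi)|^2$,
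$$\Sigma_{\theta,\theta'}(u,v)=\frac{(\theta\theta')^{2H}}\pi\int_{\mathbb R}G(\xi/\theta)G(\xi/\theta')\big(c_H^2u^2|\xi|^{-2H-1}+\iota v^2\big)^2d\xi.\tag{2.4}$$

We turn to the estimation of $H$. Let $C_T=\int_0^T\sigma_t^2dt$. Fix $\alpha\in[0,\frac12]$ and $L\ge3$, and consider on $[0,T]$ the bounds
$$|\sigma_t|,\ |\rho_t|,\ \mathbb E[Z_t^4],\ \|a_t\|_2\le L,\qquad\|a_t-a_s\|_2\le L|t-s|^\alpha.\tag{2.5}$$
Let $\mathcal P_\alpha(H,L)$ be the class of models with roughness $H$ that satisfy Assumption A, (2.5) and $C_T\ge T/L$. Our estimator is built from the statistics
$$Q_n(k)=\frac1n\sum_{i=0}^{N-k}\overline Y_i^{\,2}.$$
However irregular $\sigma$ and $\rho$ are, the bias they cause has an expansion in powers of $k$ whose exponents depend only on $H$.

**Proposition 2.2.** *Let $g\in C_c^\infty((0,1))$ be antisymmetric, let $M\in\mathbb N$, and assume A and (2.5). There are uniformly bounded random variables $A_m,A_m',A_m''$, depending on $n$ but not on $k$, such that for all $2\le k\le N$,*
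$$Q_n(k)=\delta^{2H}\Big(\eta C_T+\sum_{m=1}^M\big(A_mk^{-m}+A_m'k^{\frac12-H-m}\big)+e_n(k)\Big)+\sum_{m=1}^MA_m''k^{-m}.\tag{2.6}$$
*With $f$ and $\mathcal C_n$ as in Theorem 2.1(iii), we have $e_n(k)=V_T^{n,f}(k)-\mathcal C_n(k)+O((1+\tau)k^{-M})$ and*
$$\|e_n(k)\|_1\lesssim(1+\tau)(\delta^{1/2}+k^{-M})+\delta^{1+\alpha-H}.\tag{2.7}$$
*The constants depend only on $g,M,L,T$ and, locally uniformly, on $H$.*

Balancing the terms of (2.7) leads to
$$\nu=\tfrac12\wedge(1+\alpha-H),\qquad\kappa_*(H)=1-\frac1{2H+\frac12+\nu},\qquad r_n(H)=n^{-\nu(1-\kappa_*(H))}.$$
Then $r_n(H)$ is the rate (1.2), and $\kappa_*(H)=\kappa_H\wedge\frac{2H+2\alpha+1}{2H+2\alpha+3}$.

Let $k_0=\lceil n^{2/3}\rceil$, and let the pilot estimator $\widehat H_n^{(0)}$ be $\frac12\log_2(Q_n(2k_0)/Q_n(k_0))$, projected onto $[0,1]$. Fix $\theta>0$ and set
$$\widehat k=\lceil n^{\widehat\kappa}/\theta\rceil,\qquad\widehat\kappa=\big\lceil\kappa_*(\widehat H_n^{(0)})\log^2n\big\rceil/\log^2n.$$
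Define coefficients $\pi_l(H')$ by
$$P_{H'}(z)=(z-4^{H'})\prod_{m=1}^M(z-2^{2H'-m})(z-2^{H'+\frac12-m})(z-2^{-m})=\sum_{l=0}^{3M+1}\pi_l(H')z^l.$$
Our estimator $\widehat H_n$ is the solution $H'\in[0,1]$ of
$$\sum_l\pi_l(H')\,Q_n(2^l\widehat k)=0$$
closest to $\widehat H_n^{(0)}$. If this recipe fails to specify a unique value, put $\widehat H_n=0$. Finally, let $D_H=-\partial_{H'}P_{H'}(4^H)|_{H'=H}$. It is positive because $4^H$ is the largest root of $P_H$ and is simple.

**Theorem 2.3.** *Let $g$ be as in Proposition 2.2 and $H\in(\frac1{4M},1)$. Assume A, $C_T>0$ a.s., and $\omega_a(\delta)=O(\delta^\alpha)$. The last condition is void for $\alpha=0$.*

*(i) We have $\widehat H_n-H=O_{\mathbb P}(r_n(H))$. This holds uniformly over $\mathcal P_\alpha(H,L)$ and over $H$ in compact subsets of $(\frac1{4M},1)$.*

*(ii) If $H\le\frac12$ or $H<\frac12+\alpha$, then $n^{1/(4H+2)}(\widehat H_n-H)$ converges $\mathcal F$-stably to a centered mixed normal variable with conditional variance*
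$$\mathcal V=\frac{\theta^{4H}}{\pi(\eta D_HC_T)^2}\int_0^T\!\!\int_{\mathbb R}\Big(\sum_l\pi_l(H)G(2^l\xi/\theta)\Big)^2\big(c_H^2\sigma_t^2|\xi|^{-2H-1}+\rho_t^2\big)^2d\xi\,dt>0.$$

*Proof.* By localization (see Section 4), we may assume (2.5) and argue on $\{C_T\ge T/L\}$. The bounds leading to (2.8) are uniform in the sense of (i).

For $k\asymp n^{2/3}$, Proposition 2.2 gives $\|\delta^{-2H}Q_n(k)-\eta C_T\|_1\lesssim n^{-(1-H)/6}$. Hence $\widehat H_n^{(0)}-H=O_{\mathbb P}(n^{-(1-H)/6})$. Since $\kappa_*$ is Lipschitz, with probability tending to one $\widehat k$ equals one of two deterministic integers $k',k''$, both equivalent to $n^{\kappa_*(H)}/\theta$.

Let $k$ be either of them. Then $\tau\asymp\delta^{\nu-1/2}$. Moreover $k^{-M}=o(\delta^{1/2})$: this follows from $H>\frac1{4M}$ if $\nu=\frac12$, and from $\kappa_*>\frac12$ otherwise. By (2.7), $e_n(2^lk)=O_{\mathbb P}(r_n)$. By (2.6),
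$$\delta^{-2H}\sum_l\pi_l(H')Q_n(2^lk)=\eta C_TP_{H'}(4^H)+R(H')+\sum_l\pi_l(H')4^{lH}e_n(2^lk),$$
where
$$R(H')=\sum_{m=1}^M\Big(A_mk^{-m}P_{H'}(2^{2H-m})+A_m'k^{\frac12-H-m}P_{H'}(2^{H+\frac12-m})\Big).$$
The terms $A''_m$ have cancelled for every $H'$. Also, $R(H)=0$ and $R'=O(k^{-1/2})$.

With probability tending to one, the estimating function therefore has derivative at most $-\frac12\eta C_TD_H$ on a fixed neighborhood of $H$. Its value at $H$ is $O_{\mathbb P}(r_n)$. So it has exactly one zero in this neighborhood, and this is the zero closest to the pilot. On $\{\widehat k=k\}$, the mean value theorem yields
$$\widehat H_n-H=\frac{1+o_{\mathbb P}(1)}{\eta D_HC_T}\sum_l\pi_l(H)4^{lH}e_n(2^lk).\tag{2.8}$$
This proves (i).

In (ii), Assumption B holds and $\kappa_*=\kappa_H$. Apply Theorem 2.1(iii) jointly to all windows $2^lk'$ and $2^lk''$. The limits for $2^lk'$ and $2^lk''$ coincide, so $e_n(2^lk')-e_n(2^lk'')=o_{\mathbb P}(r_n)$. Thus the random choice between $k'$ and $k''$ has no effect, and (2.8) and (2.4) give the limit.

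Finally, $G(\xi)\sim c\xi^p$ at $0$ for some $c>0$ and $p\ge4$. Since $P_H(2^p)\ne0$, we have $\mathcal V>0$. ∎

The next theorem shows that no estimator converges faster.

**Theorem 2.4.** *Let $H\in(0,1)$, $\alpha\in[0,\frac12]$ and $L\ge3$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\check H_n}\ \max_{H'\in\{H,\,H+2cr_n(H)\}}\ \sup_{\mathbb P\in\mathcal P_\alpha(H',L)}\mathbb P\big(|\check H_n-H'|\ge c\,r_n(H)\big)\ge\frac14,$$
*where the infimum is over all estimators based on $(Y_{t_i})_{i\le N}$.*

Since $r_n(H')/r_n(H)\to1$ and $M$ is arbitrary, (1.2) is the minimax rate for every $H\in(0,1)$. The effect of the drift can also be seen in one fixed model.

**Proposition 2.5.** *Let $0<\alpha'<H-\frac12$, $\sigma=\rho=1$ and $a_t=\int_0^t(t-s)^{\alpha'-1/2}dB_s$. Let $g$ be antisymmetric, $f(x,y)=x^2$ and $k=n^{\kappa_H}/\theta+O(1)$. Then $\delta^{-(1+\alpha'-H)}\big(V_T^{n,f}(k)-V_T^f\big)$ converges in probability to a strictly positive constant.*

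**Remark 2.6.** Up to edge terms, the estimator of [3] is $\frac1{2(1-\kappa)}\log_2\big(Q_{n/2}(k_{n/2})/Q_n(k_n)\big)$ with $k_n=n^\kappa/\theta+O(1)$. The conjecture concerns $\kappa=\kappa_H$.

For $H\le\frac12$, Theorems 2.3 and 2.4 confirm that this window gives the minimax rate after bias correction. Under Assumptions B and C and for $H>\frac14$, the uncorrected estimator already has error $O_{\mathbb P}(n^{-1/(4H+2)})$, by Theorem 2.1(ii).

For $H>\frac12$, the conjecture fails under Assumption A. In the setting of Proposition 2.5, applied at frequencies $n$ and $n/2$, the error of the estimator of [3] has exact order $n^{-(1+\alpha'-H)/(2H+1)}$. For small $\alpha'$, this is polynomially larger than the rate $n^{-(2-2H)/(2H+3)}$ of $\widehat H_n$ with $\alpha=0$.

## 3 Application to turbulence

Take $\alpha=0$ and $H\in(\frac1{4M},\frac12]$. The variance $\mathcal V$ is an explicit continuous function of $H$, $C_T$, $\int\sigma^4$, $\int\sigma^2\rho^2$ and $\int\rho^4$. For the test functions
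$$x^2-\tfrac y2,\qquad\tfrac{x^4}3-x^2y+\tfrac{y^2}4,\qquad\tfrac{x^2y}2-\tfrac{y^2}4,\qquad\tfrac{y^2}4,$$
the function $\mu_f$ equals $v_1$, $v_1^2$, $v_1v_2$ and $v_2^2$, respectively. Hence (2.1) yields consistent estimators of the four integrals.

These estimators may be computed with $\widehat k$ and $\widehat H_n$. Indeed, $\widehat k\in\{k',k''\}$ with probability tending to one, and replacing $H$ by $\widehat H_n$ multiplies each functional by $\delta^{O(|\widehat H_n-H|)}\to1$. Let $\widehat{\mathcal V}_n$ be the resulting estimator of $\mathcal V$. Stable convergence gives the following.

**Corollary 3.1.** *Under Assumption A and $C_T>0$ a.s.,*
$$n^{1/(4\widehat H_n+2)}\,\widehat{\mathcal V}_n^{-1/2}(\widehat H_n-H)\xrightarrow{\ d\ }N(0,1).$$

For $H=\frac13$, one may take $M=1$. This gives an asymptotically exact test of the $2/3$-law, and confidence intervals of the optimal order $n^{-3/10}$, under the assumptions of [3].

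## 4 Proof of Theorem 2.1

Truncating $a,\sigma,\rho$ at a high level preserves our assumptions and changes the data only on an event of small probability. We therefore assume that these processes are bounded. They are then uniformly $L^p$-continuous on $[0,T]$, and the truncation at $1$ in $\omega$ can be dropped.

Extend $B$ to negative times by an independent Brownian motion, which we add to $\mathcal F$. Put $\varsigma_t=(\sigma_t,\rho_t)$, with $\varsigma_t=\varsigma_0$ for $t<0$, and
$$\mathcal G_t=\mathcal F_{t\vee0}\vee\sigma(B_s-B_r:r\le s\le t\wedge0)\vee\sigma(Z_s:s<t).$$
The variables $(Z_s)_{s\ge t}$ and the increments of $B$ after $t$ are jointly independent of $\mathcal G_t$.

Sums over $i$ run from $0$ to $N-k$, the pair $(u,v)$ ranges over a fixed bounded square, and $\ell\in\{1,2,4,\dots\}$. Set $\beta=\frac12-H$ if $H<\frac12$ and $\beta=\frac14$ otherwise. Under Assumption C, we decrease $\gamma$ so that $\frac12<\gamma<\frac12+\beta$.

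Let $\boldsymbol\phi_k:\mathbb R\to\mathbb R^{1+k}$ have first coordinate $\phi_k$. Its other coordinates are $\Delta g_j[h(x+\frac jk)-h(x+\frac{j-1}k)]$, $1\le j\le k$, if $H<\frac12$, and zero if $H\ge\frac12$. Let $\phi(x)=-\int_0^1g'(y)h(x+y)\,dy$. For a kernel $\varphi$ supported in $[-1,\infty)$, define the centered truncation
$$\varphi^\ell=\Big(\varphi-\frac1{\ell+1}\int_{-1}^\ell\varphi\Big)\mathbf 1_{(-1,\ell)},\qquad\varphi^\infty=\varphi.$$

**Lemma 4.1.** *Uniformly in $k$, we have $\|\boldsymbol\phi_k\|_{L^2}\lesssim1$, $\|\phi_k-\phi\|_{L^2}\lesssim k^{-H}$ and*
$$|\boldsymbol\phi_k(x)|\lesssim x^{-1-\beta}\quad(x\ge1),\qquad\|\boldsymbol\phi_k-\boldsymbol\phi_k^\ell\|_{L^2}\lesssim\ell^{-1/2-\beta}.\tag{4.1}$$
*Also, $|\phi^\ell(x)|\lesssim(1+|x|)^{-1-\beta}$ uniformly in $\ell\le\infty$. If $g$ is antisymmetric, then $\phi_k$ satisfies (4.1) with $\beta=\frac14$, locally uniformly in $H\in(0,1)$.*

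*Proof.* We have $\phi_k(x)=-\int_0^1g'(y)h(x+\lfloor ky\rfloor/k)\,dy$, $\int g'=0$ and $\|h(\cdot+t)-h\|_{L^2}=|t|^H$. This gives the first two bounds, the last $k$ coordinates having total norm $O(k^{-1/2-H})$.

Always $\sum_j\Delta g_j=0$, and for antisymmetric $g$ also $\sum_jj\Delta g_j=0$. Let $r=2$ in the antisymmetric case and $r=1$ otherwise. Taylor's formula, applied to $h$ and to its primitive, gives for $x\ge1$
$$|\phi_k(x)|\lesssim x^{H-1/2-r},\qquad\Big|\int_{-1}^x\phi_k\Big|\lesssim x^{H+1/2-r}.$$
The same estimates hold for the bounded function $\phi$, and with $r=1$ for the vector of the last $k$ coordinates. The remaining claims follow. ∎

**Lemma 4.2.** *If $\zeta_i$ is $\mathcal G_{t_i+2\delta}$-measurable and $\mathbb E[\zeta_i\mid\mathcal G_{t_i-\ell\delta}]=0$, then*
$$\Big\|\frac1n\sum_i\zeta_i\Big\|_2\lesssim\sqrt{\ell\delta}\,\max_i\|\zeta_i\|_2.$$

*Proof.* The variables $\zeta_i$ and $\zeta_{i'}$ are orthogonal if $|i-i'|\ge(\ell+2)k$. ∎

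We now write both arguments of $f$ in terms of one linear statistic. Put
$$\mathbf L_iW=\delta^{-H}\big(\overline W_i,\ (\Delta g_j\Delta^n_{i+j}W)_{j\le k}\big),\qquad F(x,\mathbf y)=f(x,|\mathbf y|^2),$$
so that $V_T^{n,f}(k)=\frac1n\sum_iF(\mathbf L_iY)$. The gradient of $F$ and the operator norm of its Hessian grow polynomially, uniformly in $k$. Further, let
$$J_i[\varphi,W]=\delta^{-1/2}\int_{\mathbb R}\varphi\big(\tfrac{t_i-s}\delta\big)W_s\,dB_s,\qquad\mathbf G_i^\ell=J_i[\boldsymbol\phi_k^\ell,1],$$
$$\xi_i^\ell(u,v)=F(u\mathbf G_i^\ell+v\mathbf L_iZ)-\mathbb E\big[F(u\mathbf G_i^\ell+v\mathbf L_iZ)\big].$$
Random arguments are substituted into $\xi_i^\ell$ after the expectation has been taken.

For $p\ge2$, the Burkholder–Davis–Gundy and Minkowski inequalities, applied coordinatewise, give
$$\|J_i[\varphi,W]\|_p\lesssim\|\varphi\|_{L^2}\sup_s\|W_s\|_p,\qquad\|\mathbf L_i(WZ)\|_p\lesssim\sqrt\tau\,\sup_s\|W_s\|_p.\tag{4.2}$$
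Here $W$ is adapted in the first bound and $\mathcal F$-measurable in the second, and the suprema are over the times involved. For the windows of Theorem 2.1, $\tau\lesssim1$.

**Lemma 4.3.** *Fix $\ell<\infty$ and $f\in C^2_{\rm pol}$. Jointly for the $d$ windows,*
$$S_n^\ell=n^{\frac{1-\kappa}2}\frac1n\sum_i\xi_i^\ell(\varsigma_{t_i-\ell\delta})$$
*converges $\mathcal F$-stably to a centered mixed normal vector with covariances $\int_0^T\Sigma^\ell_{\theta_m,\theta_{m'}}(\varsigma_t)\,dt$. As $\ell\to\infty$, $\Sigma^\ell\to\Sigma$ pointwise and boundedly. Assumption C is not needed.*

*Proof.* Let $W'$ be a two-sided Brownian motion independent of $W$. Define $\Sigma^\ell$ like $\Sigma$, but from
$$U_x^{\theta,\ell}=u\sqrt\theta\int\phi^\ell(\theta(x-y))\,dW'_y-\iota v\theta^{H+1}\int g'(\theta(y-x))\,dW_y.$$
For $\ell=\infty$, this is the moving average representation of $U^\theta$. By Gaussian interpolation, the integrand defining $\Sigma^\ell$ is bounded by a constant times $|\operatorname{Cov}(U_0^{\theta,\ell},U_x^{\theta',\ell})|$. By Lemma 4.1, this has an integrable majorant independent of $\ell$. Dominated convergence shows that $\Sigma$ is well defined, that $\Sigma^\ell$ is continuous, and that $\Sigma^\ell\to\Sigma$.

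*Step 1: deterministic volatility.* Suppose that $\varsigma$ is a deterministic step function. Take indices $i,i'$ for two of the windows with $(i'-i)/n^\kappa\to x$. Then:

- The first coordinates of $\mathbf G_i^\ell$ and $\mathbf G_{i'}^\ell$ converge jointly in law, because $\phi_k^\ell\to\phi^\ell$ in $L^2$. The norm of the other coordinates tends to zero.
- The first coordinates of $\mathbf L_iZ$ and $\mathbf L_{i'}Z$ are jointly asymptotically normal, by Lyapunov's theorem.
- The squared norm of the other coordinates of $\mathbf L_iZ$ tends to $2\iota\theta^{2H+1}\|g'\|_{L^2}^2$ in probability.

By (4.2) we have uniform integrability. So $\operatorname{Cov}(\xi_i^\ell(u,v),\xi_{i'}^\ell(u,v))$ converges to the integrand of $\Sigma^\ell$ at $x$. These covariances are bounded and vanish for $|i-i'|>Cn^\kappa$. Hence the covariance matrix of $S_n^\ell$ has the asserted limit.

Gaussian integration by parts gives
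$$\mathbb E\big[\xi_i^\ell(u,v)(B_t-B_s)\big]=u\,\mathbb E\big[\nabla F(u\mathbf G_i^\ell+v\mathbf L_iZ)\big]\cdot\mathbb E\big[\mathbf G_i^\ell(B_t-B_s)\big]=O(\delta^{1/2}).$$
Since $\int\boldsymbol\phi_k^\ell=0$, this vanishes unless $t_i$ is within $\ell\delta$ of $s$ or $t$. Therefore $\operatorname{Cov}(S_n^\ell,B_t-B_s)\to0$. This is why $f$ need not be even.

Take a linear combination of the coordinates of $S_n^\ell$ and finitely many increments of $B$, and split it along time blocks of length $n^{\kappa-1}$. This gives $O(n^{1-\kappa})$ centered terms, each with $L^4$-norm $O(n^{(\kappa-1)/2})$, and their range of dependence is bounded. The central limit theorem for $m$-dependent arrays [2] gives joint convergence to a Gaussian vector, in which the limit of $S_n^\ell$ is independent of the increments of $B$.

Now $S_n^\ell$ is a function of $(B,Z)$, and $Z$ is independent of $\mathcal F$. A bounded $\mathcal F$-measurable test variable can thus be replaced by its conditional expectation given $B$. The latter can be approximated in $L^1$ by bounded continuous functions of finitely many increments. Hence the convergence is $\mathcal F$-stable.

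*Step 2: random volatility.* By partitioning the probability space, Step 1 extends to adapted step processes $\varsigma'$ with finitely many possible paths. We can choose such a process with $\sup_{t\le T}\|\varsigma_t-\varsigma'_t\|_2$ arbitrarily small. By Lemma 4.2, replacing $\varsigma$ by $\varsigma'$ changes $S_n^\ell$ by at most $C\sqrt\ell\sup_t\|\varsigma_t-\varsigma'_t\|_2$ in $L^2$. The continuity of $\Sigma^\ell$ completes the proof. ∎

**Proof of Theorem 2.1(i).** We first freeze the volatilities. The estimates are as follows.

*Drift.* If $H<\frac12$, then $\|\mathbf L_iA\|_2\lesssim\delta^{1-H}$. Otherwise $\sum_jg_j=0$, so $\|\mathbf L_iA\|_2\lesssim\delta^{1-H}\omega_a(\delta)+n^{-1}$. Both bounds are $o(\delta^{1/2})$.

*Noise.* By (4.2), $\|\mathbf L_i(\rho Z)-\rho_{t_i}\mathbf L_iZ\|_2\lesssim\delta^\gamma$.

*Signal.* If $H<\frac12$, then $\mathbf L_iX^H=J_i[\boldsymbol\phi_k,\sigma\mathbf 1_{[0,\infty)}]$. If $H\ge\frac12$, the omitted coordinates have size $k^{-1/2-H}=\sqrt\tau\,n^{-H}=o(\delta^{1/2})$, both here and in the definition of $\mu_i^n$. Removing the indicator causes an error of size $(1+t_i/\delta)^{-1/2-\beta}$, whose average over $i$ is $O(\delta^{1/2+\beta})$.

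Next, if $\varphi$ is supported in $[-1,2\ell]$, then
$$J_i[\varphi,\sigma]-\sigma_{t_i}J_i[\varphi,1]=J_i[\varphi,\sigma-\sigma_{t_i-2\ell\delta}]+(\sigma_{t_i-2\ell\delta}-\sigma_{t_i})J_i[\varphi,1]$$
has $L^{3/2}$-norm at most $C\|\varphi\|_{L^2}(\ell\delta)^\gamma$. Apply this to each term of $\boldsymbol\phi_k=\boldsymbol\phi_k^1+\sum_\ell(\boldsymbol\phi_k^{2\ell}-\boldsymbol\phi_k^\ell)$. By (4.1),
$$\|J_i[\boldsymbol\phi_k,\sigma]-\sigma_{t_i}\mathbf G_i^\infty\|_{3/2}\lesssim\delta^\gamma\sum_\ell\ell^{\gamma-1/2-\beta}\lesssim\delta^\gamma.$$

All the vectors involved have bounded moments of every order. The mean value theorem and Hölder's inequality therefore give
$$V_T^{n,f}(k)-\mathcal C_n(k)=\frac1n\sum_i\xi_i^\infty(\varsigma_{t_i})+o_{L^1}(\delta^{1/2}).\tag{4.3}$$

It remains to remove the long memory. Let $\Xi_i^\ell=\xi_i^{2\ell}-\xi_i^\ell$. By (4.1) and the bounds on the first two derivatives of $F$,
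$$\Big\|\sup_{u,v}\big(|\Xi_i^\ell(u,v)|+|\nabla\Xi_i^\ell(u,v)|\big)\Big\|_2\lesssim\ell^{-1/2-\beta}.$$
Lemma 4.2, with $2\ell$ in place of $\ell$, applies to $\Xi_i^\ell(\varsigma_{t_i-2\ell\delta})$. Moving the argument from $\varsigma_{t_i}$ to $\varsigma_{t_i-2\ell\delta}$ costs $C\ell^{-1/2-\beta}(\ell\delta)^\gamma$ in $L^1$. Thus
$$\Big\|\frac1n\sum_i\Xi_i^\ell(\varsigma_{t_i})\Big\|_1\lesssim\delta^{1/2}\ell^{-\beta}+\delta^\gamma\ell^{\gamma-1/2-\beta}.$$
Sum this over the dyadic levels from $\ell$ onwards, and use $\|\xi_i^\ell(\varsigma_{t_i})-\xi_i^\ell(\varsigma_{t_i-\ell\delta})\|_1\lesssim(\ell\delta)^\gamma$. We obtain
$$\limsup_{n\to\infty}\Big\|n^{\frac{1-\kappa}2}\frac1n\sum_i\xi_i^\infty(\varsigma_{t_i})-S_n^\ell\Big\|_1\lesssim\ell^{-\beta}.$$
Together with (4.3) and Lemma 4.3, this proves (2.3) on letting $\ell\to\infty$. ∎

**Proof of Theorem 2.1(ii).** It suffices to compare the two centerings. Let $c_j=\delta^{-H}\Delta g_j=O(\sqrt{\tau/k})$, $v_1=u^2\|\phi_k\|_{L^2}^2$ and $v_2=v^2\sum_jc_j^2$. Then $\mu_i^n(u,v)=\mathbb E[f(x,y)]$, where
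$$x=u\delta^{-H}\overline{B^H}_i-v\sum_jc_jZ_{t_{i+j-1}},\qquad y=\sum_jc_j^2\big(u\Delta^n_{i+j}B^H+v\Delta^n_{i+j}Z\big)^2.$$
In every $L^p$, the pure signal part of $y$ is $O(k^{-1-2H})$. By conditioning on $B^H$, the mixed part is $O(n^{-H}(\sum_jc_j^4)^{1/2})=O(k^{-1-H})$. So, with $\varepsilon_j=(\Delta^n_{i+j}Z)^2-2$,
$$y=2v_2+v^2\sum_jc_j^2\varepsilon_j+O_{L^p}(k^{-1}),$$
and the middle term is $O_{L^p}(k^{-1/2})$. Taylor's formula gives
$$\mu_i^n(u,v)=\mathbb E[f(x,2v_2)]+v^2\sum_jc_j^2\,\mathbb E[\partial_2f(x,2v_2)\varepsilon_j]+O(k^{-1}).$$

Let $x_j$ be $x$ with the noise variables occurring in $\varepsilon_j$ deleted. Expanding around $x_j$,
$$\mathbb E[\partial_2f(x,2v_2)\varepsilon_j]=O(k^{-1/2})\,\mathbb E[\partial_1\partial_2f(x_j,2v_2)]+O(k^{-1}).$$
Lindeberg's replacement of the noise variables by Gaussian ones, expanded to fourth order, gives
$$\mathbb E[f(x,2v_2)]-\mu_f(v_1,v_2)=\sum_jO(k^{-3/2})\,\mathbb E[\partial_1^3f(x_j',2v_2)]+O(k^{-1}),$$
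where $x'_j$ is the $j$th hybrid sum without its $j$th noise term. Hence $\mu_i^n(u,v)-\mu_f(v_1,v_2)=O(k^{-1/2})$.

If $f$ is even in $x$, then $\partial_1\partial_2f$ and $\partial_1^3f$ are odd in $x$ and belong to $C^3_{\rm pol}$. A third-order Lindeberg comparison with a centered Gaussian variable shows that their expectations above are $O(k^{-1/2})$. The error then improves to $O(k^{-1})$.

Next, $\|\phi_k\|_{L^2}^2$ is the double integral in (2.2) with $|x-y|$ replaced by $|\lfloor kx\rfloor-\lfloor ky\rfloor|/k$. Since $|z|^{2H-1}$ is locally integrable, $\|\phi_k\|_{L^2}^2=\eta+O(k^{-1})$. Also $\sum_jc_j^2=\tau\|g'\|_{L^2}^2+O(k^{-1})$, and $\mu_f$ is locally Lipschitz on $[0,\infty)^2$ by the heat equation. Replacing the Riemann sum by the integral costs $O_{L^1}(\delta+n^{-\gamma})$.

Finally, $k^{-1/2}=o(\delta^{1/2})$ if $\kappa>\frac12$, and $k^{-1}=o(\delta^{1/2})$ if $\kappa>\frac13$. ∎

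In the quadratic case, Itô's isometry provides an exact centering before the volatilities are frozen. With $c_j$ as above, put
$$x_i^\ell=J_i[\phi_k^\ell,\sigma\mathbf 1_{[0,\infty)}]+\delta^{-H}\overline{(\rho Z)}_i,$$
$$\zeta_i^\ell=(x_i^\ell)^2-\frac1\delta\int_0^T\phi_k^\ell\big(\tfrac{t_i-s}\delta\big)^2\sigma_s^2\,ds-\sum_jc_j^2\rho_{t_{i+j-1}}^2.$$

**Lemma 4.4.** *Let $f$ and $\mathcal C_n$ be as in (iii), and let $b=\delta^{-H}\max_i\|\overline A_i\|_2$. For all $2\le k\le N$, without any bound on $\tau$,*
$$\Big\|\frac1n\sum_i\zeta_i^\infty\Big\|_2\lesssim(1+\tau)\delta^{1/2},\qquad\Big\|\frac1n\sum_i(\zeta_i^\infty-\zeta_i^\ell)\Big\|_2\lesssim(1+\tau)\delta^{1/2}\ell^{-\beta},\tag{4.4}$$
$$\Big\|V_T^{n,f}(k)-\mathcal C_n(k)-\frac1n\sum_i\zeta_i^\infty\Big\|_1\lesssim(1+\tau)\delta+b+b^2+b\sqrt{\tau\delta}.\tag{4.5}$$
*The constants depend on the processes only through bounds on $|\sigma|$, $|\rho|$ and $\mathbb E[Z_t^4]$.*

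*Proof.* Integrating out the noise and using Itô's isometry gives $\mathbb E[\zeta_i^\ell\mid\mathcal G_{t_i-\ell\delta}]=0$. By (4.1) and (4.2),
$$\|\zeta_i^1\|_2\lesssim1+\tau,\qquad\|\zeta_i^{2\ell}-\zeta_i^\ell\|_2\lesssim(1+\tau)\ell^{-1/2-\beta}.$$
Lemma 4.2 and dyadic summation prove (4.4).

For (4.5), write $\delta^{-H}\overline Y_i=x_i^\infty+\delta^{-H}\overline A_i$. The squared drift contributes $O(b^2)$, and its product with the signal contributes $O(b)$. Given $\mathcal F$, its products with the noise are centered and $k$-dependent, so they contribute $O(b\sqrt{\tau\delta})$.

It remains to compare $\mathcal C_n(k)$ with $\frac1n$ times the sum of the terms subtracted in $\zeta_i^\infty$. The noise parts differ by $O(\tau\delta)$. The signal parts would agree if $i$ ranged over $\mathbb Z$. The additional terms are bounded, vanish for $i\le-k$, and are $O((1+(t_i-T)/\delta)^{-1-2\beta})$ for $t_i>T$. They therefore contribute $O(\delta)$. ∎

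**Proof of Theorem 2.1(iii).** As in the proof of (i), Assumption B gives $b=o(\delta^{1/2})$. For fixed $\ell$, the $L^4$-continuity of $\varsigma$ and (4.2) imply
$$\max_{i:\,t_i\ge\ell\delta}\big\|\zeta_i^\ell-\xi_i^\ell(\varsigma_{t_i-\ell\delta})\big\|_2\to0.$$
These differences satisfy the hypotheses of Lemma 4.2, so they contribute $o_{L^2}(\delta^{1/2})$. The indices with $t_i<\ell\delta$ contribute $O_{L^2}(\ell\delta)$. Now apply Lemmas 4.3 and 4.4 and let $\ell\to\infty$. ∎

## 5 Proofs of Propositions 2.2 and 2.5

**Proof of Proposition 2.2.** Antisymmetry and (2.5) give $b\lesssim\delta^{1+\alpha-H}$. So Lemma 4.4, with $\beta=\frac14$, bounds $V_T^{n,f}(k)-\mathcal C_n(k)$ as required. It remains to expand $\mathcal C_n(k)$.

We use Erdélyi's expansion of the Lerch transcendent [8, §25.14(i)]. For $0<v<1$, $\operatorname{Re}z>0$ and $|z|<2\pi$, it states that
$$\sum_{m\ge0}h(m+v)e^{-(m+v)z}=c_Hz^{-H-1/2}+R_v(z),\qquad R_v(z)=\frac1{K_H}\sum_{m\ge0}\zeta(\tfrac12-H-m,v)\frac{(-z)^m}{m!},$$
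where $\zeta(\cdot,\cdot)$ is the Hurwitz zeta function.

Hurwitz's formula [8, §25.11] gives $|\zeta(1-s,v)|\le2\Gamma(s)(2\pi)^{-s}\sum_{l\ge1}l^{-s}$ for $s>1$. This bounds the coefficients with $m\ge1$. For $m=0$, use $\zeta(\frac12-H,v)=v^{H-1/2}+\zeta(\frac12-H,v+1)$. It follows that $R_v$ and each of its derivatives are $O(1+v^{H-1/2})$ on $|z|\le\pi$. This bound is square integrable in $v$.

Let $b_m=h(m+v)-h(m-1+v)$. This sequence is square summable, and
$$\sum_mb_me^{-mz}=(1-e^{-z})e^{vz}\big(c_Hz^{-H-1/2}+R_v(z)\big),\qquad k^{2H}p_k(-v)=\sum_{i\in\mathbb Z}\Big(\sum_jg_jb_{i+j}\Big)^2.$$
Let $z\to\mathrm i\lambda$, apply Parseval's identity, and take for $v$ the fractional part $\{-nt\}$. This yields
$$k^{2H}\int_0^Tp_k(nt)\sigma_t^2\,dt=\frac1\pi\int_0^\pi\Big|\sum_jg_je^{-\mathrm ij\lambda}\Big|^2S(\lambda)\,d\lambda,\tag{5.1}$$
where
$$\begin{aligned}S(\lambda)&=4\sin^2(\lambda/2)\int_0^T\big|c_H(\mathrm i\lambda)^{-H-1/2}+R_{\{-nt\}}(\mathrm i\lambda)\big|^2\sigma_t^2\,dt\\&=c_H^2C_T\lambda^{1-2H}+\lambda^{2-2H}E_1(\lambda)+\lambda^{3/2-H}E_2(\lambda)+\lambda^2E_3(\lambda).\end{aligned}$$
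The random functions $E_1,E_2,E_3$ do not depend on $k$. They are smooth on $[0,\pi]$, and each of their derivatives is bounded by a constant independent of $n$.

By Poisson summation, $|\sum_jg_je^{-\mathrm ij\lambda}|^2=k^2|\tilde g(k\lambda)|^2+O(k^{-P})$ on $[0,\pi]$ for every $P$. Consequently, a term $\lambda^{1-s}$ with $s<2$ contributes
$$\frac{k^s}\pi\int_0^\infty|\tilde g(\xi)|^2\xi^{1-s}d\xi+O(k^{-P})$$
to (5.1). By (2.2), the leading term of $S$ contributes $\eta C_Tk^{2H}$. The first $M$ Taylor terms of $E_1$, $E_2$ and $E_3$ produce the powers $k^{2H-m}$, $k^{H+1/2-m}$ and $k^{-m}$ for $1\le m\le M$. The Taylor remainders contribute $O(k^{2H-M})$.

Finally, $\sum_j(\Delta g_j)^2$ equals the right side of (5.1) with $4\sin^2(\lambda/2)$ in place of $S$. It is thus a linear combination of $k^{-1},\dots,k^{-M}$, up to $O(k^{-M-1})=O(\delta^{2H}\tau k^{-M})$. Since $Q_n(k)=\delta^{2H}V_T^{n,f}(k)$, we obtain (2.6). ∎

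**Proof of Proposition 2.5.** Let $\nu'=1+\alpha'-H\in(0,\frac12)$. Define $\chi_k$ and $\chi$ like $\phi_k$ and $\phi$, with $x_+^{\alpha'+1/2}/(\alpha'+\frac12)$ in place of $h$. By the stochastic Fubini theorem,
$$\delta^{-H}\overline A_i=\delta^{\nu'}J_i[\chi_k,\mathbf 1_{[0,\infty)}].$$
The kernels $\chi_k$ are uniformly bounded. As in Lemma 4.1, they satisfy (4.1) with $\beta=\frac12-\alpha'$. By dominated convergence, $\chi_k\to\chi$ in $L^2$.

The proof of Lemma 4.4 therefore applies to the kernel $\phi_k+\delta^{\nu'}\chi_k$ with no drift. Since $k^{-1}=o(\delta^{1/2})$, it gives
$$V_T^{n,f}(k)-V_T^f=2T\delta^{\nu'}\langle\phi_k,\chi_k\rangle+O_{\mathbb P}(\delta^{2\nu'}+\delta^{1/2}).$$
The Fourier transforms of $\phi$ and $\chi$ are $c_H(\mathrm i\xi)^{1/2-H}\tilde g(-\xi)$ and $\Gamma(\alpha'+\frac12)(\mathrm i\xi)^{-1/2-\alpha'}\tilde g(-\xi)$. Hence
$$\langle\phi,\chi\rangle=\frac{c_H\Gamma(\alpha'+\frac12)}\pi\cos\Big(\frac{\pi\nu'}2\Big)\int_0^\infty|\tilde g(\xi)|^2\xi^{-H-\alpha'}d\xi>0.\qquad∎$$

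## 6 Proof of Theorem 2.4

We change the roughness only on time scales below $\delta$, where the noise hides the change. On larger scales, a drift compensates for it.

Take $X_0=0$, $\rho=1$ and Gaussian $Z$. Let $\delta=n^{\kappa_*(H)-1}$ and $\epsilon=2c\delta^\nu=2cr_n(H)$, with $c\le1$. Then
$$n\delta\ge1,\qquad n\delta^{2H+1}\le1,\qquad\epsilon^2n^2\delta^{4H+1}=4c^2.\tag{6.1}$$
The constants below do not depend on $c$ or on $n$, which is assumed large.

Choose a smooth function $\psi_0$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,\infty)$. Choose $\psi_1\in C_c^\infty((\frac13,\frac23))$ with integral $1$. For $x>0$, define
$$u(x)=h(x)\frac{x^\epsilon-1}\epsilon,\qquad w=\psi_0u-\psi_1\int_0^\infty\psi_0u,\qquad q=w-u,$$
and extend these functions by zero. Then $w$ is supported in $[0,1]$, $\int w=0$ and $\|w\|_{L^2}\lesssim1$. The function $q$ is smooth, vanishes on $(-\infty,\frac13]$, and satisfies
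$$|q^{(j)}(x)|\lesssim x^{H-1/2-j+\epsilon_0},\qquad j=0,1,2,\qquad\epsilon_0=\tfrac{1-H}4.\tag{6.2}$$

Write $I[\varphi]_t=\delta^{H-1/2}\int_0^t\varphi(\frac{t-s}\delta)\,dB_s$ and $h_\epsilon(x)=h(x)+\epsilon u(x)=K_H^{-1}x_+^{H+\epsilon-1/2}$. Consider the signals
$$X^{(0)}=I[h],\qquad X^{(1)}=I[h+\epsilon w]=I[h_\epsilon]+\epsilon I[q],\qquad X^{(2)}=I[h_\epsilon].$$
Let $\mathbb P_0,\mathbb P_1,\mathbb P_2$ be the laws of the corresponding observations.

The signal $X^{(0)}$ has roughness $H$, volatility $1$ and no drift. The signal $X^{(2)}$ has roughness $H+\epsilon$, constant volatility $\delta^{-\epsilon}K_{H+\epsilon}/K_H\to1$ and no drift. The signal $X^{(1)}$ differs from $X^{(2)}$ by the continuous adapted drift $a=\epsilon\delta^{-1}I[q']$. By (6.2), $q'$ and $q''$ are bounded in $L^2$, so
$$\|a_t\|_2\lesssim\epsilon\delta^{H-1},\qquad\|a_t-a_s\|_2\lesssim\epsilon\delta^{H-1}\Big(1\wedge\frac{|t-s|}\delta\Big)\le\epsilon\delta^{H-1-\alpha}|t-s|^\alpha.\tag{6.3}$$

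**Lemma 6.1.** *For small $c$, the relative entropy satisfies $\mathrm{KL}(\mathbb P_1\,|\,\mathbb P_0)\lesssim c^2$.*

*Proof.* Both laws are centered Gaussian. Their covariance matrices satisfy $S_0\ge\mathrm{Id}$ and $S_1-S_0=\epsilon(R+R^\top)+\epsilon^2R'$, where
$$R_{ij}=\mathbb E\big[I[h]_{t_i}I[w]_{t_j}\big],\qquad R'_{ij}=\mathbb E\big[I[w]_{t_i}I[w]_{t_j}\big].$$
The entries of $R'$ are $O(\delta^{2H})$ and vanish for $|t_i-t_j|\ge\delta$. So its Frobenius norm satisfies $\|R'\|_F^2\lesssim n^2\delta^{4H+1}$.

If $t_j\ge\delta$, then
$$R_{ij}=\delta^{2H}\int_0^1h(x+y)w(y)\,dy,\qquad x=(t_i-t_j)/\delta.$$
The integral vanishes for $x\le-1$ and is bounded for $|x|\le1$. For $x\ge1$, it is $O(x^{H-3/2})$ because $\int w=0$. Hence the $j$th column satisfies $|S_0^{-1/2}R_{\cdot j}|^2\le|R_{\cdot j}|^2\lesssim n\delta^{4H+1}$.

There are $O(n\delta)$ other columns. For these, note that $|S_0^{-1/2}R_{\cdot j}|^2$ is the variance of the conditional expectation of $I[w]_{t_j}$ given $(X^{(0)}_{t_i}+Z_{t_i})_{i\le N}$. It is therefore at most $\operatorname{Var}(I[w]_{t_j})\lesssim\delta^{2H}$. Altogether, by (6.1),
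$$\big\|S_0^{-1/2}(S_1-S_0)S_0^{-1/2}\big\|_F^2\lesssim\epsilon^2\big(n^2\delta^{4H+1}+n\delta^{2H+1}\big)\lesssim c^2.$$
For small $c$, the eigenvalues $\lambda_i$ of this matrix lie in $[-\frac12,\frac12]$. Then
$$\mathrm{KL}(\mathbb P_1\,|\,\mathbb P_0)=\frac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\frac12\sum_i\lambda_i^2\lesssim c^2.\qquad∎$$

**Lemma 6.2.** *We have $\mathrm{KL}(\mathbb P_1\,|\,\mathbb P_2)\lesssim\epsilon^2/\delta$.*

*Proof.* Let $p=H+\epsilon+\frac12\in(\frac12,\frac32)$. A smooth dyadic partition of unity gives $q=\sum_{m\ge-2}q_m$, with $q_m$ supported in $[2^{m-1},2^{m+1}]$. By (6.2), $\|q_m^{(j)}\|_{L^2}\lesssim2^{m(H+\epsilon_0-j)}$ for $j\le2$. By Plancherel's identity and Hölder's inequality, the left-sided fractional derivatives of order $p$ satisfy
$$\|D^pq_m\|_{L^2}\le\|q_m\|_{L^2}^{1-p/2}\|q_m''\|_{L^2}^{p/2}\lesssim2^{m(\epsilon_0-1/2)}.$$
These bounds are summable. Convolution with $h_\epsilon$ is $\Gamma(p)/K_H$ times fractional integration of order $p$. Hence $q=h_\epsilon*\varrho$ for some $\varrho$ supported in $[0,\infty)$ with $\|\varrho\|_{L^2}\lesssim1$.

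By the stochastic Fubini theorem, $X^{(1)}$ is obtained from $X^{(2)}$ on replacing $B$ by $B+\int_0^\cdot b_t\,dt$, where
$$b_t=\frac\epsilon\delta\int_0^t\varrho\big(\tfrac{t-s}\delta\big)\,dB_s,\qquad\mathbb E[b_t^2]\lesssim\epsilon^2/\delta.$$
For adapted $b$, the law of $B+\int_0^\cdot b_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^Tb_t^2\,dt$ with respect to Wiener measure. This is Föllmer's inequality; see [14]. Passing to the observations cannot increase relative entropy. ∎

To conclude, suppose first that $H>\frac12+\alpha$. Then $\epsilon\delta^{H-1-\alpha}=2c$. By (6.3), the model $X^{(1)}$ belongs to $\mathcal P_\alpha(H+\epsilon,L)$ for small $c$. By Lemma 6.1 and Pinsker's inequality, $\|\mathbb P_1-\mathbb P_0\|_{\rm TV}\lesssim c$.

If $H\le\frac12+\alpha$, then $\epsilon^2/\delta=4c^2$, and the two lemmas give $\|\mathbb P_2-\mathbb P_0\|_{\rm TV}\lesssim c$.

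In both cases, for small $c$, we have two admissible models whose roughness parameters differ by $2cr_n(H)$ and whose total variation distance is at most $\frac12$. Under one of them, any estimator errs by at least $cr_n(H)$ with probability at least $\frac14$. ∎
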